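\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Why Classifier-Free Guidance Is Minimax Optimal\\ in Imperfect Masked Discrete Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
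\maketitle

\begin{abstract}
In masked discrete diffusion, classifier-free guidance (CFG) misses the tilted distribution that motivates it, already for two tokens and exact scores. We prove that CFG is nevertheless a minimax optimal sampler once the scores are imperfect. The data and the number $D$ of tokens are arbitrary. The logit errors of the conditional and unconditional networks are constrained by a convex set in the plane, and the loss is the Kullback--Leibler divergence from the output to the class distribution or to a tilt of it. For every guidance strength $w\ge0$ we determine the worst-case loss of CFG up to an additive term independent of $D$. Under an explicit condition on the error set, we then show that one constant strength $w_*$ attains the best worst-case loss per token of \emph{any} algorithm that uses the two networks, up to $O(N^{-2})$ for vocabulary size $N$. The strength $w_*$ does not depend on $D$. For example, let the conditional logits have a small error $\varepsilon$, and let the difference of the two networks have error $\delta<\varepsilon$. Then the optimal strength for the tilt with exponent $\lambda$ is approximately $\lambda(\varepsilon-\delta)/(\varepsilon+\lambda\delta)$. Both unguided sampling and exact sampling of the learned tilt have a worst-case loss that is larger by order $D$.
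\end{abstract}

\section{Introduction}\label{sec:intro}

Masked discrete diffusion models generate a sequence by revealing its tokens with a learned denoiser \citep{austin,campbell,lou,ou}. For conditional generation they are commonly combined with classifier-free guidance (CFG), which extrapolates from the unconditional prediction past the conditional one with a strength $w$ \citep{ho,nisonoff,schiff}. In practice the best samples come from a strength that is positive and of order one.

The usual motivation for CFG is the tilted distribution $p^{z,\lambda}(x)\propto p(x|z)\,p(z|x)^{\lambda}$ with $\lambda=w$. \citet{he} solved the guided dynamics with exact scores for one and two tokens. They found that the output is the tilt for one token and differs from it for two. They left open the high-dimensional case and the interaction of guidance with score and discretization errors. They also suggested that the optimal strength could be explained by showing that guidance compensates for the inductive bias of the learned scores \citep[Section~6 and Appendix~D.2]{he}.

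We prove such a compensation theorem in every dimension, in a sharp worst-case form. For an output distribution $q$ and fixed weights $\alpha,\beta\ge0$ with $\alpha+\beta>0$, we use the loss
\begin{equation}\label{eq:loss}
\cL(q)=\alpha\,\KL\big(q\,\|\,p(\cdot|z)\big)+\beta\,\E_{X\sim q}\log\frac1{p(z|X)} .
\end{equation}
The first term measures fidelity to the class. The second is zero on the region private to the class and positive on the region shared with other classes. For $(\alpha,\beta)=(1,\lambda)$ the loss is $\KL(q\|p^{z,\lambda})$ plus a term that does not depend on $q$. We describe the inductive bias by a convex set $\cC\subset\R^2$, which lists the pairs of logit errors that the two networks may make.

\begin{question}
\centering Does guidance amplify or mitigate score error?
\end{question}
Theorem~\ref{thm:curve} shows that the worst-case loss of CFG on $D$ tokens is $D\,R(w)+O(1)$ for an explicit function $R$. When the errors are small, $R(w)$ is the product of two factors. One is the squared error of the guided logits, which eventually grows with $w$. The other is a damping factor that decreases from $\alpha+\beta$ to $\alpha$.

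\begin{question}
\centering Which strength is optimal, and can any other use of the two networks do better?
\end{question}
Theorem~\ref{thm:minimax}, our main result, shows that CFG at a minimizer $w_*$ of $R$ is minimax optimal. The comparison is with all algorithms, including guidance schedules, remasking, correctors and particle methods. The leading constant is exact up to $O(N^{-2})$, and the errors need not be small. A condition on $\cC$ is required. It holds, for instance, whenever one bounds the error of the conditional logits and the error of the logit difference separately. For suitably correlated errors, $w_*$ is positive even when the target is the class distribution itself.

The proof has two main steps. The worst case of one unmasking step reduces to a two-point problem. The value of that problem is a log-concave function of the two errors, so a line separates $\cC$ from all error pairs of larger value. The slope of this line gives $w_*$. On the data we assume only the following.

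\begin{assumption}\label{ass:data}
The data distribution on $\{1,\dots,N\}^D$, with $N\ge2$, is $p=a\,p(\cdot|z)+(1-a)\,p(\cdot|\bar z)$. Here $a\in(0,1)$ is the probability of the label $z$, and the distributions $p(\cdot|z)$ and $p(\cdot|\bar z)$ are arbitrary.
\end{assumption}

\noindent\textbf{Paper Organization.} Section~\ref{sec:prelim} defines the samplers and the error model. Section~\ref{sec:step} treats one unmasking step, and Section~\ref{sec:main} states the results for $D$ tokens. Section~\ref{sec:examples} works out two error models, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:related} discusses earlier work, and the remaining appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The vocabulary is $[N]=\{1,\dots,N\}$, and the mask is an extra symbol. We write $x_A$ for the state in which exactly the positions in $A\subset[D]$ are revealed. For a function $h$ on $[N]$, let $\osc h=\max h-\min h$. The logistic function is $\sigma(y)=1/(1+e^{-y})$, and its derivative is $\varphi(y)=1/(4\cosh^2(y/2))$. We put $\beta_w=\max\{\beta,\alpha w\}$.

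\subsection{Masked Discrete Diffusion Models with CFG}
Consider a state $x_A$ with $p(x_A|z)>0$ and a position $i\notin A$. The true conditional and unconditional denoisers are
\[
P(v)=p(x_i=v\mid x_A,z),\qquad U(v)=p(x_i=v\mid x_A),\qquad v\in[N].
\]
Assumption~\ref{ass:data} gives $P\ll U$. The concrete scores at noise time $t$ are these denoisers multiplied by $e^{-t}/(1-e^{-t})$ \citep{ou}. We denote the learned denoisers by $\hat P$ and $\hat U$. They need not be the conditionals of any joint distribution.

\begin{definition}\label{def:cfg}
A \emph{CFG sampler with strength $w\ge0$} starts with all positions masked and takes $D$ steps. At step $k$ it selects a masked position $i_k$ as a function of the learned denoisers, the earlier steps and an auxiliary random seed. It then uses fresh randomness to draw the token at $i_k$ from
\begin{equation}\label{eq:cfg}
q_k(v)\propto \hat P(v)^{1+w}\,\hat U(v)^{-w},
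\end{equation}
where the denoisers are evaluated at the current state. Tokens with $\hat P(v)=0$ get weight zero.
\end{definition}

The process of \citet{nisonoff}, analyzed by \citet{he}, writes token $v$ at position $i$ at rate $\frac{e^{-t}}{1-e^{-t}}\hat P(v)^{1+w}\hat U(v)^{-w}$ while $t$ decreases to $0$. By Jensen's inequality the weights in \eqref{eq:cfg} sum to at least one, so every position is revealed almost surely. The jumps of this process form a CFG sampler that selects a position with probability proportional to that sum. The normalized guidance of \citet{rojas} selects positions uniformly. Guided left-to-right decoding is a third example.

\subsection{Score Errors and Worst-Case Loss}
Fix a compact convex set $\cC=-\cC\subset\R^2$ with nonempty interior.

\begin{assumption}\label{ass:error}
At each state with $p(x_A|z)>0$ and each masked position, there are functions $e,f:[N]\to\R$ such that $\hat P\propto P\exp(e)$, $\hat U\propto U\exp(e-f)$, and
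\[
\big(e(v)-e(v'),\ f(v)-f(v')\big)\in\cC\qquad\text{for all }v,v'\in[N].
\]
\end{assumption}

Thus $e$ is the error of the conditional logits, and $f$ is the error of the logit difference, which acts as an implicit classifier. Both may vary arbitrarily with the state and the position. A point $(s,d)\in\cC$ stands for a conditional error $s$ together with an unconditional error $s-d$. The guided distribution is $q_k\propto P^{1+w}U^{-w}\exp(e+wf)$, and
\begin{equation}\label{eq:H}
\osc(e+wf)\le H(w):=\max_{(s,d)\in\cC}(s+wd).
\end{equation}

A \emph{sampler} $\cA$ is any randomized algorithm that knows $D,N,a,\cC,\alpha,\beta$, queries the learned denoisers and outputs a point of $[N]^D$. One query submits a state and returns $\hat P$ and $\hat U$ at all its masked positions. We write $\Risk(\cA)$ for the supremum of the loss of its output law over all instances that satisfy Assumptions~\ref{ass:data} and~\ref{ass:error}.

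\begin{remark}[Relation to the tilt]\label{rem:tilt}
For $(\alpha,\beta)=(1,\lambda)$ we have $\KL(q\|p^{z,\lambda})=\cL(q)+\log\E_{p(\cdot|z)}\,p(z|X)^\lambda$. Since $\E_{p(\cdot|z)}\log(p(z|X)/a)=\KL(p(\cdot|z)\|p)\ge0$, the last term lies in $[-\lambda\log(1/a),0]$. The same inequality gives $\cL(p(\cdot|z))\le\beta\log(1/a)$. With exact scores, the loss of the unguided sampler is therefore bounded in $D$. Any gain of order $D$ from guidance is a compensation of score error.
\end{remark}

\section{Analysis of One Unmasking Step}\label{sec:step}

\subsection{The two-point loss}
For $\theta\in[0,1]$ and $s,d\in\R$, define
\[
K_\theta(s)=\log(1-\theta+\theta e^s)-\theta s,\qquad
B_\theta(s,d)=(\alpha+\beta)K_\theta(s)-\beta K_\theta(s-d).
\]
The function $K_\theta$ is convex and has minimum $K_\theta(0)=0$. Its value at $s$ is the KL divergence from $\mathrm{Ber}(\theta)$ to the Bernoulli law whose logit is larger by $s$. For $s,d,w,H\ge0$, let
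\begin{equation}\label{eq:Phi}
\Phi(s,d)=\max_{\theta\in[0,1]}B_\theta\big(s,\min\{d,s\}\big),\qquad
\psi_w(H)=\max\{\Phi(s,d):s,d\ge0,\ s+wd\le H\}.
\end{equation}
The second maximum can be restricted to $d\le s$.

\begin{proposition}\label{prop:Phi}
The function $\Phi$ is continuous on $[0,\infty)^2$ and has the following properties.
\begin{itemize}
\item[(1)] $\Phi(s,d)=\max_{y\in\R}I(y,s,d)$, with the maximum attained in $[0,s]$, where
\[
I(y,s,d)=\int_0^s\big(\alpha u+\beta\min\{u,d\}\big)\varphi(y-u)\,\dee u=B_{\sigma(y-s)}\big(s,\min\{d,s\}\big).
\]
\item[(2)] $\Phi$ is log-concave and nondecreasing in each variable. It is strictly increasing in $s$ wherever it is positive.
\item[(3)] $\cosh^{-2}(H/2)\,g(w)H^2/8\le\psi_w(H)\le g(w)H^2/8$, where
\[
g(w)=\begin{cases}\dfrac{\beta(\alpha+\beta)}{\beta(1+2w)-\alpha w^2},&\alpha w<\beta,\\[2mm] \alpha,&\alpha w\ge\beta.\end{cases}
\]
\end{itemize}
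\end{proposition}

\subsection{Reduction of an arbitrary vocabulary to two points}
The next bound does not depend on the vocabulary size or on how informative the label is. Both propositions of this section are proved in Appendix~\ref{app:step}.

\begin{proposition}\label{prop:step}
Let $P\ll U$ be distributions on $[N]$, let $w\ge0$, and let $q\propto P^{1+w}U^{-w}e^{h}$ with $\osc h\le H$. Then
\[
\alpha\,\KL(q\|P)+\beta_w\,\E_q\log\frac UP\le\psi_w(H).
\]
\end{proposition}

\section{Analysis of CFG with Score Error in Every Dimension}\label{sec:main}

\subsection{The worst-case loss at each guidance strength}
Put $R(w)=\psi_w(H(w))$. The proofs for this subsection are in Appendix~\ref{app:curve}.

\begin{theorem}\label{thm:curve}
For all $D\ge1$, $N\ge2$, $a\in(0,1)$ and $w\ge0$, every CFG sampler $\cA_w$ with strength $w$ satisfies
\[
D\,R(w)+\beta\log\frac{1-a}{a}\ \le\ \Risk(\cA_w)\ \le\ D\,R(w)+\beta_w\log\frac1a .
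\]
\end{theorem}

\begin{remark}[Amplification and damping]
By Proposition~\ref{prop:Phi}, $R(w)$ equals $g(w)H(w)^2/8$ up to a factor $\cosh^2(H(w)/2)$. The factor $H(w)^2$ is the squared error of the guided logits. The factor $g(w)$ describes the correction of errors that push the sample out of the class. For $\alpha=0$ it is $\beta/(1+2w)$. The unmasking order does not enter $R$, although the unmasking rates can be exponential in $w$ \citep{he}.
\end{remark}

The upper bound needs only the errors met along the trajectory. Let $P_k$ and $U_k$ be the true denoisers at step $k$.

\begin{proposition}\label{prop:path}
In Definition~\ref{def:cfg}, replace \eqref{eq:cfg} by $q_k\propto P_k^{1+w}U_k^{-w}e^{h_k}$, where $h_k:[N]\to\R$ may depend on the earlier steps and the seed. Let $X\sim q$ be the output.
\begin{itemize}
\item[(1)] $\displaystyle\cL(q)\le\E\sum_{k=1}^D\psi_w(\osc h_k)+\beta_w\log\frac1a$.
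\item[(2)] With $\tilde P_k\propto P_ke^{h_k}$,
\begin{multline*}
\E\sum_{k=1}^D\Big[\KL(P_k\|q_k)+\KL(q_k\|\tilde P_k)+w\,\KL(P_k\|U_k)\Big]+w\,\E\log\frac1{p(z|X)}\\
=\E\sum_{k=1}^D\KL(P_k\|\tilde P_k)+w\log\frac1a .
\end{multline*}
\end{itemize}
\end{proposition}

\begin{remark}[Compensation on every instance]
Suppose the two networks make the same error, so that $f=0$. Then $\tilde P_k$ is the learned conditional denoiser, and $\KL(q_k\|\tilde P_k)$ measures how far guidance moves it. Part~(2) says that all such movement beyond a total of $w\log(1/a)$ is matched by at least an equal reduction of the prediction error along the guided trajectory.
\end{remark}

\begin{remark}[Discretization error]
Suppose $p(\cdot|z)$ has full support. Consider a sampler that selects a block of positions and then fills them from \eqref{eq:cfg} with one network evaluation. Read one token at a time, it uses outdated logits. Part~(1) applies with $h_k=e_k+wf_k$, where $e_k$ and $f_k$ compare the outdated learned logits with the current true ones. This gives the upper bound $\frac18g(w)\,\E\sum_k(\osc h_k)^2+\beta_w\log(1/a)$, with the same damping factor for both kinds of error.
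\end{remark}

\subsection{Optimal guidance and minimax optimality}
Define
\[
V=\max\{\Phi(s,d):(s,d)\in\cC,\ s,d\ge0\}.
\]
The set $\cC$ contains a neighborhood of the origin, so $V>0$. We use two conditions on $\cC$.
\begin{itemize}
\item[(A)] If $(s,d)\in\cC$ and $s,d\ge0$, then $(s,0)\in\cC$.
\item[(B)] If $(s,d)\in\cC$ and $0\le s\le d$, then $(s,s)\in\cC$.
\end{itemize}
Condition~(A) says that if the conditional network may err by $s$ while the unconditional one errs by less, then both may err by $s$. Condition~(B) says that if the networks may err in opposite directions, then the conditional error may also occur alone. By convexity, (A) implies (B).

\begin{theorem}\label{thm:minimax}
The sublevel sets of $R$ are intervals, and $\min_{w\ge0}R(w)=V$. Let $w_*$ be a minimizer, chosen as a function of $\cC,\alpha,\beta$ only. Every CFG sampler with strength $w_*$ satisfies
\[
\Risk(\cA_{w_*})\le DV+\beta_{w_*}\log\frac1a .
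\]
Conversely, there is a constant $c=c(\cC,\alpha,\beta)$ such that the following hold for all $D$, $N$ and $a$.
\begin{itemize}
\item[(1)] Under (A), every sampler $\cA$, with any number of queries, satisfies
\[
\Risk(\cA)\ge D\Big(V-\frac c{N^2}\Big)+\beta\log\frac{1-a}a .
\]
\item[(2)] Under (B), every sampler $\cA$ that makes at most $M$ queries, where $1\le M\le1/(2a)$, satisfies
\[
\Risk(\cA)\ge D\Big(V-\frac c{N^2}-c\sqrt{Ma}\Big)+\beta\log\frac{1-a}a .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Size of the gap]
Under (A), CFG with $D$ queries is within
\[
\frac{cD}{N^2}+\beta\log\frac1{1-a}+(\alpha w_*-\beta)_+\log\frac1a
\]
of the best algorithm with unlimited queries and computation. Part~(2) concerns rare labels, such as long prompts. If $\log D\ll\log(1/a)\ll D$ and $N\to\infty$, then under (B) no algorithm with polynomially many queries has a smaller asymptotic worst-case loss per token than CFG.
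\end{remark}

\begin{proposition}\label{prop:wstar}
Suppose $V$ is attained at $(s_*,d_*)$ with $0<d_*\le s_*$, and let $y_*\in[0,s_*]$ maximize $I(\cdot,s_*,d_*)$. Then $R$ has the unique minimizer
\[
w_*=\frac{\beta\,\big(\sigma(y_*-d_*)-\sigma(y_*-s_*)\big)}{(\alpha s_*+\beta d_*)\,\varphi(y_*-s_*)} .
\]
It is within a factor $\cosh^2(s_*/2)$ of $\beta(s_*-d_*)/(\alpha s_*+\beta d_*)$.
\end{proposition}
Theorem~\ref{thm:minimax} and Proposition~\ref{prop:wstar} are proved in Appendix~\ref{app:minimax}.

\section{Examples}\label{sec:examples}
The proofs for this section are in Appendix~\ref{app:examples}.

\medskip
\noindent\textbf{A shared error.} An error common to both networks cancels in their difference. To model this, bound the two errors separately by $\osc e\le\varepsilon$ and $\osc f\le\delta$.

\begin{corollary}\label{cor:box}
Let $\cC=[-\varepsilon,\varepsilon]\times[-\delta,\delta]$ with $\varepsilon,\delta>0$, and let $\beta>0$. Then (A) holds, $V=\Phi(\varepsilon,\delta)$, and $w_*$ is unique. If $\delta\ge\varepsilon$, then $w_*=0$. If $\delta<\varepsilon$, then $R(0)>V$ and, each within a factor $\cosh^2(\varepsilon/2)$,
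\[
w_*\approx\frac{\beta(\varepsilon-\delta)}{\alpha\varepsilon+\beta\delta},\qquad
V\approx\frac{\alpha\varepsilon^2+\beta\delta(2\varepsilon-\delta)}8,\qquad
R(0)\approx\frac{(\alpha+\beta)\varepsilon^2}8 .
\]
Suppose also that $(\alpha,\beta)=(1,\lambda)$ and $\delta<\varepsilon$. Then $w_*<\lambda$. Moreover, on some instance the learned denoisers come from joint laws $\hat p(\cdot|z)$ and $\hat p$, and the learned tilt $\propto\hat p(\cdot|z)^{1+\lambda}\hat p^{-\lambda}$ has loss at least $D\,\Phi(\varepsilon+\lambda\delta,0)$, where $\Phi(\varepsilon+\lambda\delta,0)>V$.
\end{corollary}

Guidance thus lowers the worst-case loss per token exactly when the implicit classifier is more accurate than the generator. It does so although the logit error $H(w)=\varepsilon+w\delta$ increases with $w$. For small errors, the optimal scale $1+w_*$ approaches $\varepsilon/\delta$ as the weight on class membership grows. Table~\ref{tab:box} evaluates the formulas.

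\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Loss & $w_*$ & $R(0)$ & $R(\lambda)$ & $R(w_*)=V$\\
\midrule
KL to the tilt, $\lambda=1$ & $0.6$ & $2$ & $1.5625$ & $1.4375$\\
KL to the tilt, $\lambda=4$ & $1.5$ & $5$ & $4$ & $2.75$\\
KL to the tilt, $\lambda=12$ & $2.25$ & $13$ & $16$ & $6.25$\\
Class membership, $(\alpha,\beta)=(0,1)$ & $3$ & $1$ & -- & $0.4375$\\
\bottomrule
\end{tabular}
\caption{The case $\delta=\varepsilon/4$ in the limit $\varepsilon\to0$. Losses per token are in units of $\varepsilon^2/8$.}
\label{tab:box}
\end{table}

\noindent\textbf{A weaker unconditional network.} Now let the two errors have sizes $\varepsilon,\varepsilon'>0$ and correlation $\rho\in(-1,1)$, in the sense that
\[
\cC=\big\{(s,d):(s,\,s-d)\,\Sigma^{-1}(s,\,s-d)^\top\le1\big\},\qquad
\Sigma=\begin{pmatrix}\varepsilon^2&\rho\varepsilon\varepsilon'\\ \rho\varepsilon\varepsilon'&\varepsilon'^2\end{pmatrix}.
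\]

\begin{corollary}\label{cor:ellipse}
Condition (A) holds if $\rho\varepsilon'\ge\varepsilon$, and (B) holds if $\rho\ge0$. For the loss $\KL(q\|p(\cdot|z))$, the unique optimal strength is
\[
w_*=\frac{\varepsilon\,(\rho\varepsilon'-\varepsilon)_+}{\varepsilon^2+\varepsilon'^2-2\rho\varepsilon\varepsilon'} .
\]
\end{corollary}

This is the control-variate coefficient that minimizes $H$. The bias that guidance adds plays no role in it, because that bias costs at most $w\log(1/a)$ over the whole sequence. For $\varepsilon'=2\varepsilon$ and $\rho=0.9$ we get $w_*=4/7$. As $\varepsilon\to0$, the worst-case divergence per token to the true class distribution then falls to $19/35$ of its unguided value.

\section{Conclusions}\label{sec:conclusion}
We determined the worst-case effect of score error on guided masked diffusion, for every dimension and every strength $w\ge0$. Under condition (A), CFG at one constant strength is minimax optimal among all samplers. Under the weaker condition (B), it is minimax optimal for rare labels among samplers with a limited number of queries. The optimal strength is fixed by the loss and by the shape and size of the error set. This makes precise the compensation mechanism suggested by \citet{he}.

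\medskip
\noindent\textbf{Future Work.} Our optimality statement concerns the worst case, and other samplers may be better on particular data. The error bounds are uniform or are taken along the guided trajectory, and a small training loss does not imply them. Deriving $\cC$ from a training procedure remains open. The loss \eqref{eq:loss} is a reverse KL divergence, so it controls coverage of the class only weakly. We make no optimality claim when (B) fails, and for discretization error we prove only an upper bound.

\appendix

\section{Additional Related Work}\label{app:related}

\textbf{Guidance with Exact Scores.} The closest work in setting is that of \citet{he} and \citet{rojas}, who solve the masked dynamics for $D\le2$. For Gaussian diffusion and general data, \citet{lijiao} show that guidance lowers the mean reciprocal class posterior. \citet{azangulov} bound the divergence from the guided to the conditional process by the maximal guidance strength times $\log(1/a)$. The case $h_k=0$ of Proposition~\ref{prop:path} is a discrete counterpart of their bound. We use the standard expression of the log-posterior as a sum of one-token log-ratios, which \citet{posterior} use to track the class during generation. Methods that aim at a tilted target include sequential Monte Carlo \citep{lee} and backtracking \citep{jeon}.

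\medskip
\noindent\textbf{Guidance with Learned Scores.} For Gaussian diffusion, \citet{chidambaram} show that strong guidance can turn a small score error into samples outside the support. \citet{luo} identify error components that guidance activates. Upper bounds on the sampling error are proved by \citet{sahu} for classifier guidance, by \citet{xu} for CFG, and by \citet{huang} for discrete diffusion with mismatched scores.

The idea that guidance corrects model error is not ours. \citet{karras} demonstrate empirically that extrapolating away from a weaker model with similar errors improves samples, and Corollary~\ref{cor:ellipse} quantifies a version of this idea. \citet{feedback} derive guidance rules by inverting assumed forms of error. \citet{backour} report that guidance worsens single-step prediction and argue for studying the whole sampling process. In the same spirit, Corollary~\ref{cor:box} has $w_*>0$ although $H$ is increasing. We know of no earlier result that determines the worst-case loss of CFG under score error, or that proves its optimality among all samplers.

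\medskip
\noindent\textbf{Techniques.} For $w=\beta=0$, Proposition~\ref{prop:step} is the known bound on the KL divergence under a log-likelihood ratio of bounded range \citep{dong}. It rests on the two-point argument behind Hoeffding's lemma. Proposition~\ref{prop:path}(2) is a sum of three-point identities \citep{chenteboulle}. Obtaining an optimal linear rule from a separating hyperplane is classical in optimal recovery, where it goes back to Smolyak; see \citet{donoho}. Here the loss is not a convex function of the two errors. The argument applies because of the two-point reduction and the log-concavity of $\Phi$.

\section{Properties of One Unmasking Step}\label{app:step}

\begin{proof}[Proof of Proposition~\ref{prop:Phi}]
The function $\Phi$ is continuous because it is the maximum of a jointly continuous function over a compact set.

(1) Let $\theta=\sigma(y-s)$. Then $K_\theta(0)=K_\theta'(0)=0$ and $K_\theta''(t)=\varphi(y-s+t)$. Taylor's formula and the substitution $u=s-t$ give
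\[
K_\theta(s-d)=\int_0^s(u-d)_+\,\varphi(y-u)\,\dee u,\qquad 0\le d\le s .
\]
We also use this with $d=0$. Since $u-(u-d)_+=\min\{u,d\}$, we obtain $I(y,s,d)=B_\theta(s,\min\{d,s\})$. As $y$ ranges over $\R$, $\theta$ ranges over $(0,1)$, so $\Phi=\sup_yI$. The function $\varphi$ is even and decreases on $[0,\infty)$. Moving $y$ to the nearest point of $[0,s]$ therefore does not decrease $I$.

(2) On the convex set $\{0\le u\le s,\ d\ge0\}$, the function $\alpha u+\beta\min\{u,d\}$ is nonnegative and concave. The function $\varphi$ is log-concave. Hence the integrand of $I$, extended by zero, is log-concave in $(y,s,d,u)$. Pr\'ekopa's theorem states that integrating a log-concave function over some of its variables gives a log-concave function of the others \citep{prekopa}. So $I$ is log-concave. Applying this to maximizers $y$ at two points $(s,d)$ shows that $\Phi$ is log-concave.

The integral $I$ is nondecreasing in $s$ and $d$, and so is $\Phi$. If $\Phi(s,d)>0$, then $\alpha u+\beta\min\{u,d\}>0$ for all $u\ge s$. Keeping a maximizer $y$ fixed and increasing $s$ then strictly increases $I$.

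(3) For $y,u\in[0,s]$ we have $\cosh^{-2}(s/2)\le4\varphi(y-u)\le1$. Thus, for $0\le d\le s$,
\begin{equation}\label{eq:quad}
\cosh^{-2}(s/2)\,Q(s,d)\le8\,\Phi(s,d)\le Q(s,d),\qquad Q(s,d):=\alpha s^2+\beta d(2s-d).
\end{equation}
It remains to show that $Q$ has maximum $g(w)H^2$ on $\{0\le d\le s,\ s+wd\le H\}$.

If $\alpha w\ge\beta$, then $Q\le\alpha s^2+2\alpha wsd\le\alpha H^2$, with equality at $(H,0)$. Let $\alpha w<\beta$. Since $Q$ is nondecreasing in $s$, we may take $s=H-wd$. Then
\[
Q=\alpha H^2+2(\beta-\alpha w)Hd-\kappa d^2,\qquad\kappa:=\beta(1+2w)-\alpha w^2\ge\beta(1+w)>0 .
\]
The maximizer is $d=(\beta-\alpha w)H/\kappa\le H/(1+w)$, which satisfies $d\le s$. The maximum is $\alpha H^2+(\beta-\alpha w)^2H^2/\kappa=\beta(\alpha+\beta)H^2/\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Write $b=\beta_w$ and $\gamma=1/(1+w)$, and let $J$ be the quantity to be bounded. We work on the common support of $q$ and $P$, and expectations are over a token drawn from $q$.

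\smallskip
\noindent\underline{Step 1: express the loss through $U/q$ and the error.}
Let $Y=U/q>0$ and $G=\max h-h\in[0,H]$. Note that $\E Y\le1$. The definition of $q$ gives
\[
\frac Pq=\frac{Y^{1-\gamma}e^{\gamma G}}{\E[Y^{1-\gamma}e^{\gamma G}]} .
\]
Since $J=-(\alpha+b)\E\log(P/q)+b\,\E\log Y$, it follows that
\begin{equation}\label{eq:J}
J=(\alpha+b)\Big(\log\E\big[Y^{1-\gamma}e^{\gamma G}\big]-\gamma\,\E G\Big)+\gamma(b-\alpha w)\,\E\log Y .
\end{equation}
The coefficient $\gamma(b-\alpha w)$ is nonnegative.

\smallskip
\noindent\underline{Step 2: reduce to two points.}
Given the token, let $\xi\in\{0,1\}$ equal one with probability $G/H$. If $H=0$, let $\xi=0$. Put $\theta=\E\xi$ and $\bar Y=\E[Y|\xi]$. Then $\E G=H\theta$. Convexity of the exponential and concavity of $Y\mapsto Y^{1-\gamma}$ and of the logarithm give
\[
\E\big[Y^{1-\gamma}e^{\gamma G}\big]\le\E\big[Y^{1-\gamma}e^{\gamma H\xi}\big]\le\E\big[\bar Y^{1-\gamma}e^{\gamma H\xi}\big],\qquad\E\log Y\le\E\log\bar Y .
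\]
Since $\bar Y$ is a positive function of $\xi$, we can write $\bar Y=(\E Y)\,e^{t\xi}/\E e^{t\xi}$ for some $t\in\R$. Put $s=\gamma H+(1-\gamma)t$. Then
\begin{align*}
\log\E\big[\bar Y^{1-\gamma}e^{\gamma H\xi}\big]-\gamma H\theta&=K_\theta(s)-(1-\gamma)K_\theta(t)+(1-\gamma)\log\E Y,\\
\E\log\bar Y&=-K_\theta(t)+\log\E Y .
\end{align*}
We insert these in \eqref{eq:J}. Using $(\alpha+b)(1-\gamma)+\gamma(b-\alpha w)=b$ and $\log\E Y\le0$, we get
\begin{equation}\label{eq:twopoint}
J\le(\alpha+b)K_\theta(s)-bK_\theta(t)\le\alpha K_\theta(H)+(b-\alpha w)\big(K_\theta(s)-K_\theta(t)\big).
\end{equation}
The second inequality follows from $(1+w)K_\theta(s)-wK_\theta(t)\le K_\theta(H)$, which holds by convexity.

\smallskip
\noindent\underline{Step 3: compare with $\psi_w$.}
If $b=\alpha w$ or $K_\theta(s)\le K_\theta(t)$, then \eqref{eq:twopoint} gives $J\le\alpha K_\theta(H)\le\Phi(H,0)\le\psi_w(H)$.

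Otherwise $b=\beta$ and $K_\theta(s)>K_\theta(t)$. Put $d=s-t$, so that $s+wd=H$. The function $K_\theta$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. If $d\le0$, then $t\ge s\ge H\ge0$, which contradicts $K_\theta(s)>K_\theta(t)$. So $d>0$. If $s\le0$, then $t<s\le0$, which is again a contradiction. So $s>0$. Since $K_\theta\ge0=K_\theta(0)$,
\[
J\le B_\theta(s,d)\le B_\theta\big(s,\min\{d,s\}\big)\le\Phi(s,d)\le\psi_w(H).\qedhere
\]
\end{proof}

\section{The Worst-Case Loss of CFG}\label{app:curve}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Fix the seed $\omega$, and let $q^\omega$ be the output law given $\omega$. Each possible output $x$ then determines the order $i_1,\dots,i_D$ in which it was revealed. Along this order,
\[
q^\omega(x)=\prod_kq_k(x_{i_k}),\qquad p(x|z)=\prod_kP_k(x_{i_k}),\qquad p(x)=\prod_kU_k(x_{i_k}).
\]
Since $p(z|x)=a\,p(x|z)/p(x)$, we have
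\begin{equation}\label{eq:telescope}
\E\log\frac1{p(z|X)}=\log\frac1a+\E\sum_k\E_{q_k}\log\frac{U_k}{P_k}.
\end{equation}
Convexity of the KL divergence gives
\[
\KL\big(q\|p(\cdot|z)\big)\le\E_\omega\KL\big(q^\omega\|p(\cdot|z)\big)=\E\sum_k\KL(q_k\|P_k).
\]
The left side of \eqref{eq:telescope} is nonnegative, so replacing $\beta$ by $\beta_w$ does not decrease the loss. Therefore
\[
\cL(q)\le\beta_w\log\frac1a+\E\sum_k\Big[\alpha\,\KL(q_k\|P_k)+\beta_w\,\E_{q_k}\log\frac{U_k}{P_k}\Big],
\]
and Proposition~\ref{prop:step} proves (1).

For (2), the function $\log(q_k/\tilde P_k)-w\log(P_k/U_k)$ is constant on the support of $P_k$. Its means under $P_k$ and under $q_k$ are thus equal:
\[
\KL(P_k\|\tilde P_k)-\KL(P_k\|q_k)-w\,\KL(P_k\|U_k)=\KL(q_k\|\tilde P_k)+w\,\E_{q_k}\log\frac{U_k}{P_k}.
\]
Rearrange, sum over $k$, take expectations and use \eqref{eq:telescope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
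The upper bound follows from Proposition~\ref{prop:path}(1) and \eqref{eq:H}.

For the lower bound, choose $0\le d\le s$ with $s+wd\le H(w)$ and $y\in\R$ such that $R(w)=B_\theta(s,d)$ for $\theta=\sigma(y-s)$. Let $\mu$ and $\nu$ give token $1$ the probabilities $\sigma(y)$ and $\sigma(y-d)$, and let both be uniform on the other tokens. Take $p(\cdot|z)=\mu^{\otimes D}$ and $p(\cdot|\bar z)=\nu^{\otimes D}$. Choose $(s_1,d_1)\in\cC$ with $s_1+wd_1=H(w)$. At every state use the errors $e=-s_1\one_{\{1\}}$ and $f=-d_1\one_{\{1\}}$. They satisfy Assumption~\ref{ass:error}.

At every state, $P=\mu$ and $U$ is a mixture of $\mu$ and $\nu$. So $U(1)=\sigma(y-d')$ for some $d'\in[0,d]$. The guided probability of token $1$ is then
\[
\sigma\big(y+wd'-H(w)\big)\le\sigma(y-s)=\theta .
\]
Whatever the unmasking order, $\theta_i:=q(X_i=1)\le\theta\le\sigma(y)$ for each position $i$. The KL divergence to a product measure is at least the sum of the divergences of the marginals. With data processing, this gives
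\[
\KL(q\|\mu^{\otimes D})\ge\sum_i\KL\big(\mathrm{Ber}(\theta_i)\|\mathrm{Ber}(\sigma(y))\big)\ge D\,K_\theta(s).
\]
Bayes' rule gives
\begin{equation}\label{eq:bayes}
\log\frac1{p(z|x)}\ge\log\frac{1-a}a+\log\frac{p(x|\bar z)}{p(x|z)} .
\end{equation}
The mean of $\log(\nu(X_i)/\mu(X_i))$ is affine in $\theta_i$ with slope $-d$. At $\theta_i=\theta$ it equals $K_\theta(s)-K_\theta(s-d)$, so it is at least this value. Combining the bounds yields $\cL(q)\ge D\,B_\theta(s,d)+\beta\log\frac{1-a}a$.
\end{proof}

\section{Minimax Optimality of CFG}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $(s_*,d_*)$ attain $V$. Constants in $O(\cdot)$ depend only on $\cC,\alpha,\beta$.

\smallskip
\noindent\underline{Step 1: the sublevel sets of $R$.}
For $\ell\ge0$, let $\Omega_\ell=\{(s,d)\in[0,\infty)^2:\Phi(s,d)>\ell\}$. By Proposition~\ref{prop:Phi}(2), this set is convex and is closed under increasing either coordinate. We claim that
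\begin{equation}\label{eq:level}
R(w)\le\ell\quad\Longleftrightarrow\quad H(w)\le s+wd\ \text{ for all }(s,d)\in\Omega_\ell .
\end{equation}
By definition, $R(w)\le\ell$ means that the inequality on the right is strict throughout $\Omega_\ell$. Every point of $\Omega_\ell$ has $s>0$ and stays in $\Omega_\ell$ when $s$ is decreased slightly. So the strict and non-strict versions are equivalent, which proves \eqref{eq:level}. Since $H$ is convex, each inequality in \eqref{eq:level} defines an interval of values of $w$. Their intersection is an interval.

\smallskip
\noindent\underline{Step 2: the separating line.}
Every $(s,d)\in\cC$ satisfies $s+wd\le H(w)$, so $R(w)\ge V$ for all $w\ge0$. The convex set $\Omega_V$ is disjoint from $\cC$. It contains $(s_*+1,d_*)$ by strict monotonicity. Hence there is $(n_1,n_2)\ne0$ with
\[
\max_{(s,d)\in\cC}(n_1s+n_2d)\le\inf_{(s,d)\in\Omega_V}(n_1s+n_2d).
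\]
Both $n_1$ and $n_2$ are nonnegative, since otherwise the right side is $-\infty$.

Suppose $n_1=0$. Then every point of $\Omega_V$ has $d\ge\max_{\cC}d$, and this maximum is positive and at least $d_*$. If $d_*=0$, this contradicts $(s_*+1,0)\in\Omega_V$. If $d_*>0$, it contradicts $(s_*+1,d_*-\eta)\in\Omega_V$, which holds for small $\eta>0$ by continuity. So $n_1>0$.

With $w=n_2/n_1$, \eqref{eq:level} gives $R(w)\le V$. Thus $\min R=V$, and the upper bound follows from Theorem~\ref{thm:curve}.

\smallskip
\noindent\underline{Step 3: a random instance.}
Under (B), and hence also under (A), we may take $d_*\le s_*$. The function $\theta\mapsto B_\theta(s_*,d_*)$ is smooth on $[0,1]$ and vanishes at both ends. Its maximum $V>0$ is therefore attained at an interior critical point. Choose $m\in\{1,\dots,N-1\}$ such that $\theta=m/N$ is within $1/N$ of that point. Then
\begin{equation}\label{eq:round}
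B_\theta(s_*,d_*)\ge V-O(N^{-2}).
\end{equation}
Let $0\le d\le s$, to be chosen below. Let $T_1,\dots,T_D$ be independent uniformly random $m$-element subsets of $[N]$. Define
\[
\mu_i\propto\exp(s\one_{T_i}),\qquad\nu_i\propto\exp\big((s-d)\one_{T_i}\big),\qquad p(\cdot|z)=\bigotimes_i\mu_i,\qquad p(\cdot|\bar z)=\bigotimes_i\nu_i .
\]
Put
\[
F(x)=\sum_{i=1}^D\Big[-(\alpha+\beta)\log\big(N\mu_i(x_i)\big)+\beta\log\big(N\nu_i(x_i)\big)\Big].
\]
The entropy of any law $q$ on $[N]^D$ is at most $D\log N$. Together with \eqref{eq:bayes}, this gives
\begin{equation}\label{eq:F}
\cL(q)\ge\beta\log\frac{1-a}a+\E_qF .
\end{equation}
Each fixed token lies in $T_i$ with probability $\theta$. So, for every fixed $x$,
\begin{equation}\label{eq:EF}
\E_TF(x)=D\,B_\theta(s,d),\qquad|F(x)|\le D(\alpha+2\beta)s .
\end{equation}

We next compute the errors of uniform denoisers. At a state $x_A$, the odds of the label are
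\[
\Lambda(x_A)=\frac a{1-a}\prod_{j\in A}\frac{\mu_j(x_j)}{\nu_j(x_j)} .
\]
At a masked position $i$ we have $P=\mu_i$ and $U\propto\nu_i+\Lambda\mu_i$. The ratio $\mu_i/\nu_i$ takes a value $r_-\le1$ outside $T_i$ and the value $r_+=e^dr_-$ on $T_i$. Therefore $U\propto\exp((s-d')\one_{T_i})$, where
\begin{equation}\label{eq:dprime}
0\le d-d'=\log\frac{1+\Lambda r_+}{1+\Lambda r_-}\le\min\{d,\ \Lambda e^d\}.
\end{equation}
Uniform $\hat P$ and $\hat U$ correspond to the errors $e=-s\one_{T_i}$ and $f=-d'\one_{T_i}$. They satisfy Assumption~\ref{ass:error} at this state whenever $(s,d')\in\cC$.

\smallskip
\noindent\underline{Step 4: proof of (1).}
Take $(s,d)=(s_*,d_*)$. By (A) and convexity, $(s,d')\in\cC$ for all $d'\in[0,d]$. So both learned denoisers may be uniform at every state. The output of any sampler is then independent of $T$. By \eqref{eq:round}--\eqref{eq:EF}, its loss averaged over $T$ is at least $D(V-O(N^{-2}))+\beta\log\frac{1-a}a$. Some value of $T$ gives at least this loss.

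\smallskip
\noindent\underline{Step 5: proof of (2).}
Let $\tau=\sqrt{Ma}<1$ and $(s,d)=(1-\tau)(s_*,d_*)$. The set $\cC$ contains a closed disc of some radius $r>0$ about the origin. By convexity, it contains the closed disc of radius $\tau r$ about $(s,d)$.

Call a state \emph{quiet} if $\Lambda(x_A)\le\tau re^{-d}$. Let $\hat P$ be uniform at all states. At quiet states let $\hat U$ be uniform, which is allowed by \eqref{eq:dprime}. At all other states let $\hat U\propto U\exp(-(s-d)\one_{T_i})$, which is allowed because $(s,d)\in\cC$.

Since $s\ge d$, we have $\nu_j(T_j)\ge\theta$. For a fixed token $v$ this implies
\[
\E_T\frac{\mu_j(v)}{\nu_j(v)}=\theta r_++(1-\theta)r_-\le\nu_j(T_j)\,r_++\big(1-\nu_j(T_j)\big)r_-=1 .
\]
Hence $\E_T\Lambda(x_A)\le a/(1-a)\le2a$ for every fixed state. By Markov's inequality, a fixed state fails to be quiet with probability at most $2ae^d/(\tau r)$.

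Run the sampler twice with the same internal randomness. The first run receives uniform answers to all queries and outputs $X^0$. The second uses the denoisers just defined and outputs $X$. The queries and the output of the first run are independent of $T$. If all these queries are quiet, the two runs coincide. A union bound gives
\[
\mathbb P(X\ne X^0)\le\frac{2Mae^d}{\tau r}=O(\tau).
\]
By \eqref{eq:EF}, $\E F(X)\ge D\big(B_\theta(s,d)-O(\tau)\big)$. Since $|K_\theta'|\le1$, we also have $B_\theta(s,d)\ge B_\theta(s_*,d_*)-O(\tau)$. Now \eqref{eq:round} and \eqref{eq:F} prove the bound on average over $T$, and therefore for some $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wstar}]
For $s,d>0$, the function $I$ has the continuous partial derivatives
\[
\partial_sI=\big(\alpha s+\beta\min\{s,d\}\big)\varphi(y-s),\qquad
\partial_dI=\beta\int_{\min\{d,s\}}^s\varphi(y-u)\,\dee u .
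\]
Let $w$ minimize $R$. For small $|\eta|$, the point $(s_*-w\eta,\,d_*+\eta)$ is feasible in the definition of $\psi_w(H(w))$. So $I(y_*,s_*-w\eta,d_*+\eta)\le R(w)=V$, with equality at $\eta=0$. The derivative in $\eta$ vanishes there. This gives $w=\partial_dI/\partial_sI$ at $(y_*,s_*,d_*)$, which is the stated formula. The approximation holds because every value of $\varphi$ in this ratio lies between $\frac14\cosh^{-2}(s_*/2)$ and $\frac14$.
\end{proof}

\section{Details on the Examples}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
Condition (A) is immediate. By monotonicity, $V$ is attained at $(\varepsilon,\min\{\delta,\varepsilon\})$. Proposition~\ref{prop:wstar} gives the uniqueness and the value of $w_*$. For $\delta<\varepsilon$ we have $w_*>0$, and hence $R(0)>V$. The approximations of $V$ and of $R(0)=\Phi(\varepsilon,\varepsilon)$ follow from \eqref{eq:quad}.

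Let $(\alpha,\beta)=(1,\lambda)$ and $\delta<\varepsilon$. At a maximizing $\theta\in(0,1)$, strict convexity of $K_\theta$ gives
\[
V=(1+\lambda)K_\theta(\varepsilon)-\lambda K_\theta(\varepsilon-\delta)<K_\theta(\varepsilon+\lambda\delta)\le\Phi(\varepsilon+\lambda\delta,0).
\]
For $w\ge\lambda$ it follows that $R(w)\ge\Phi(\varepsilon+w\delta,0)>V$. So $w_*<\lambda$.

For the last claim, put $s=\varepsilon+\lambda\delta$ and let $y$ maximize $I(\cdot,s,0)$. Let $\mu$ give token $1$ the probability $\sigma(y)$ and be uniform on the other tokens. Take $p(\cdot|z)=p(\cdot|\bar z)=\mu^{\otimes D}$, with errors $e=-\varepsilon\one_{\{1\}}$ and $f=-\delta\one_{\{1\}}$ at every state. Both learned models are product laws. Their tilt is the product law that gives token $1$ the probability $\sigma(y-s)$ and is uniform on the other tokens. Its divergence to $p(\cdot|z)$ is $DK_{\sigma(y-s)}(s)=D\,\Phi(s,0)$, and the second term of the loss is nonnegative.
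\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ellipse}]
We use the coordinates $(s,t)=(s,s-d)$. The point of the ellipse with the largest first coordinate is $(\varepsilon,\rho\varepsilon')$. So the ellipse contains $(s,s\rho\varepsilon'/\varepsilon)$ for every $s\in[0,\varepsilon]$.

Let $(s,t)$ lie in the ellipse, with $s\ge0$. If $t\le s$ and $\rho\varepsilon'\ge\varepsilon$, then $(s,s)$ lies between $(s,t)$ and $(s,s\rho\varepsilon'/\varepsilon)$. This proves (A). If $t\le0$ and $\rho\ge0$, then $(s,0)$ lies between the same two points. This proves (B).

For $(\alpha,\beta)=(1,0)$ we have $R(w)=\Phi(H(w),0)$, which is a strictly increasing function of $H(w)$. Since $s+wd=(1+w)s-wt$,
\[
H(w)^2=(1+w)^2\varepsilon^2-2\rho\,w(1+w)\,\varepsilon\varepsilon'+w^2\varepsilon'^2 .
\]
Minimizing this strictly convex quadratic over $w\ge0$ gives the formula.
\end{proof}

\end{document}
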